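# Hertz's theory of impact from undamped linear elastodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that finitely many linearly elastic bodies in three dimensions, colliding slowly and without friction, move like rigid bodies coupled by Hertz's force law. The model contains no damping, and multiple and grazing impacts are admitted. At the contact points, the gap is assumed non-degenerate and the material isotropic. If the bodies do not vibrate initially, the relative error on bounded intervals of Hertz's time scale is at most a power of the velocity plus a power of the scaled contact compliance. The result covers all weak solutions of the penalized problem that satisfy the energy inequality, their limits for infinite penalty, and sufficiently regular solutions of Signorini's problem with the same inequality.

## 1 Introduction

Hertz's solution [10] is the standard reference for numerical methods in contact mechanics. Kornhuber and Krause [14] use it to test their monotone multigrid method for Signorini's problem. They find a residual deviation which they suspect is due to Hertz's idealization of the geometry. Their second example has two small contact zones and spatially varying normals. This leads one to ask how much of Hertz's theory follows from Signorini's conditions for bounded bodies. For equilibria, the question has been studied by matched asymptotic expansions [1, 2]. We address the second half of Hertz's paper, the theory of impact. It rests on the hypothesis that slowly colliding bodies are in equilibrium at each instant, so that no energy passes into vibrations. The theory of granular chains [6, 18] and discrete element computations with Hertzian forces are built on this hypothesis.

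The classical evidence consists of consistency checks. Rayleigh [19] used Hertz's force as a given load on a sphere and obtained a vibrational energy fraction proportional to the impact speed $v$. Hunter [11] found the order $v^{3/5}$ for a half-space. See [9, 12] for further formal and numerical results, and [20] for the role of impact laws in rigid body dynamics. These checks disregard the reaction of the waves on the contact force. The classical existence theory for dynamic contact concerns the scalar wave equation [15], penalized contact [16], or viscous materials [7] (see [5] for large deformations). We are not aware of a derivation of Hertz's impact law from the undamped equations.

In this paper we give such a derivation, with an algebraic error bound, for any finite network of non-degenerate point contacts in three dimensions (Theorem 2). Elasticity and the contact conditions are linearized, and the material is isotropic at the contact points. The bound is uniform for large penalty parameters. It also holds for exact Signorini conditions if the pressure and the tangential gradient of the gap are square integrable. We do not prove that solutions of this last kind exist.

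Without damping, energy estimates do not exclude vibrations trapped in the small contact zones. These could be amplified during compression, like a gas under a piston. We show that their energy $e$ grows at most like $\delta^{1/2}$ with the overlap $\delta$, whereas $e$ is at most of order $\delta^{5/2}$ at the onset of contact. Since $\frac12<\frac52$, vibrations cannot grow out of nothing. The exponent $\frac12$ comes from two virial identities. The dilation multiplier behind one of them is classical [8, 17], as is the use of virial theorems for stiff mechanical systems [4]. To accommodate varying normals we bend this multiplier, much as coarse grid functions are bent in [14].

Section 2 contains the model and Hertz's solution. In Sect. 3 we prove a stability theorem for the limit system. Its hypotheses are verified in Sects. 4 and 5, which leads to the main result. The last two sections treat single and multiple impacts.

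## 2 Signorini's problem with inertia

Let $\Omega$ be the disjoint union of finitely many bounded Lipschitz domains in $\mathbb R^3$, the bodies. A point where two bodies touch counts as two boundary points. The density $\rho$ and Hooke's tensor $E$ are bounded, and $\rho$ is bounded away from zero. The tensor $E$ has the usual symmetries and is uniformly positive definite on symmetric matrices. We put

$$(u,v)=\int_\Omega\rho\,u\cdot v\,dx,\qquad a(u,v)=\int_\Omega E\nabla u:\nabla v\,dx,\qquad \|v\|^2=(v,v).$$

The space $H=\{v\in H^1(\Omega)^3\mid v=0\text{ on }\Gamma_D\}$ has the norm $\|\cdot\|_1$, and $\Gamma_D\subset\partial\Omega$ may be empty. Let $\mathcal R=\{v\in H\mid a(v,v)=0\}$ be the space of rigid displacements and $\Pi$ the $(\cdot,\cdot)$-orthogonal projection onto $\mathcal R$. Korn's inequality reads

$$\|v\|_1^2\le C\big(a(v,v)+\|\Pi v\|^2\big)\qquad\forall v\in H.\tag{1}$$

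There are $n$ contacts. To describe them, let $B=\{x=(z,x_3)\mid |x|<R,\ x_3>0\}$ be a half ball with flat face $\Gamma$. A contact has two *sides*, or one side if the partner is a rigid foundation. A side consists of a chart and a normal field:

- The chart $\Psi$ is a $C^2$ diffeomorphism from $\overline B$ onto a neighborhood in $\overline\Omega$ of the *contact point* $\Psi(0)$. We require that $\Psi^{-1}(\partial\Omega)=\overline\Gamma$ and that $D\Psi(0)$ is orthogonal.
- The normal field is a $C^2$ field of unit vectors on $\overline\Gamma$. At $z=0$ it equals the outer normal.

The images of the charts are pairwise disjoint and do not meet $\Gamma_D$. On these images $\rho$ and $E$ are $C^1$, and $E$ is isotropic at the contact points.

Near contact $j$ we use the charts to regard a displacement as a single function on $B$ with three or six components. The normal fields are stacked in the same way to a field $\mathbf n_j$, which we extend constantly in $x_3$. The two bilinear forms then have densities $\rho_ju\cdot v$ and $A_j\nabla u:\nabla v$ with symmetric, positive semidefinite $C^1$ coefficients. Functions on $B$ that vanish near $|x|=R$ are extended by zero to $\Omega$. The normal approach is $[v]_j=v\cdot\mathbf n_j$ on $\Gamma$. The gap $g_j\in C^3(\overline\Gamma)$ is *non-degenerate*, that is,

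$$g_j(z)>0\quad\text{for }z\ne0,\qquad g_j(z)=Q_j(z)+O(|z|^3)\tag{2}$$

with a positive definite quadratic form $Q_j$. Such data arise when two $C^3$ surfaces with positive relative curvature are written as graphs over their common tangent plane.

We use Hertz's scaling, in which the radius of the contact zones is of order $\epsilon\ll1$. The physical displacement at time $t'$ is $\epsilon^2u(\epsilon^{1/2}t',x)$, so that velocities are of order $\epsilon^{5/2}$. The physical gaps, pressures and volume force are $g_j+\epsilon^2\gamma_j$, $\epsilon^3\lambda_j$ and $\epsilon^3\rho f$, with given $\gamma_j\in\mathbb R$ and $f\in L^2(\Omega)^3$. The scaled penetration is

$$\phi_j=[u]_j-\gamma_j-\epsilon^{-2}g_j .\tag{3}$$

Contact is modeled either by the penalty law

$$\lambda_j=\kappa\,\epsilon^{-2}(\phi_j)_+,\qquad 0<\kappa<\infty,\tag{4}$$

which corresponds to the physical stiffness $\kappa/\epsilon$, or by Signorini's conditions [13]

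$$\lambda_j\ge0,\qquad\phi_j\le0,\qquad\lambda_j\phi_j=0 .\tag{5}$$

In the second case we put $\kappa=\infty$ and require $\lambda_j\in L^2((0,T)\times\Gamma)$ and $\phi_j\in L^2(0,T;H^1(\Gamma))$.

Let $\mathcal X=L^\infty(0,T;H)\cap W^{1,\infty}(0,T;L^2(\Omega)^3)$. A *solution* is a function $u\in\mathcal X$ with weakly continuous $\dot u$, together with pressures obeying (4) or (5), which has two properties. First,

$$(\dot u,v)\Big|_{t_1}^{t_2}+\int_{t_1}^{t_2}\Big(-(\dot u,\dot v)+\frac1\epsilon a(u,v)+\sum_j\int_\Gamma\lambda_j[v]_j-(f,v)\Big)dt=0\tag{6}$$

for all $v\in\mathcal X$ and $0\le t_1<t_2\le T$. Second,

$$\mathcal J(t):=\frac12\|\dot u\|^2+\frac1{2\epsilon}a(u,u)+\frac12\sum_j\int_\Gamma\lambda_j\phi_j-(f,u)\le\mathcal J(0)\qquad\forall t\in[0,T].\tag{7}$$

For $\kappa<\infty$, solutions exist for all initial data in $H\times L^2(\Omega)^3$, by Galerkin's method and compactness of the trace (cf. [16]). Uniqueness is not needed.

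We next recall Hertz's solution [10], [12, Chaps. 3, 4], omitting the index $j$. Let $a^0(W,W')=\int_{\mathbb R^3_+}A(0)\nabla W:\nabla W'\,dy$. For each overlap $\delta\in\mathbb R$ there are a displacement $W^\delta$ and a pressure $\Lambda^\delta\ge0$ such that

$$a^0(W^\delta,W)+\int_{\mathbb R^2}\Lambda^\delta\,W\cdot\mathbf n(0)=0\tag{8}$$

for all $W\in H^1(\mathbb R^3_+)$ with bounded support, and

$$W^\delta\cdot\mathbf n(0)\le Q-\delta\quad\text{on }\mathbb R^2,\qquad\text{with equality where }\Lambda^\delta>0 .\tag{9}$$

Both vanish for $\delta\le0$. For $\delta>0$ we have $W^\delta(y)=\delta W^1(y/\sqrt\delta)$ and $\Lambda^\delta(y)=\sqrt\delta\,\Lambda^1(y/\sqrt\delta)$. The pressure $\Lambda^1$ is bounded and supported on an ellipse, and $W^1$ is its Boussinesq potential. In particular,

$$W^1\in L^\infty,\qquad\nabla W^1\in L^2,\qquad|W^1(y)|+|y||\nabla W^1(y)|\le C/|y|\quad\text{for large }|y|.\tag{10}$$

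With $k=\int\Lambda^1>0$, force and energy are given by

$$\int_{\mathbb R^2}\Lambda^\delta=k\delta_+^{3/2},\qquad \tfrac12a^0(W^\delta,W^\delta)=U(\delta):=\tfrac25k\delta_+^{5/2}.\tag{11}$$

Isotropy enters only through these facts. For their anisotropic counterparts see [21].

Define $b_j\in\mathcal R$ by $(b_j,r)=[r]_j(0)$ for $r\in\mathcal R$, and put $\delta_j(r)=(b_j,r)-\gamma_j$. The *Hertz system* for a rigid motion $h(t)\in\mathcal R$ is

$$\ddot h=\Phi(h):=\Pi f-\sum_jk_j\,\delta_j(h)_+^{3/2}\,b_j .\tag{12}$$

Its solutions are unique and global, and they conserve

$$\mathcal H(h,\dot h)=\tfrac12\|\dot h\|^2+\sum_jU_j(\delta_j(h))-(f,h).$$

From now on we fix $T>0$ and a solution $h$ of (12), with energy $\mathcal H_0$ and overlaps $d_j(t)=\delta_j(h(t))$. Errors will be measured by

$$\omega=\epsilon^{1/4}+\kappa^{-1/2}+\beta,\qquad\beta=\|\Pi u(0)-h(0)\|+\|\Pi\dot u(0)-\dot h(0)\|+(\mathcal J(0)-\mathcal H_0)_+ .\tag{13}$$

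Note that $\beta=0$ for undeformed bodies in rigid motion, that is, if

$$\gamma_j\ge0\quad\forall j,\qquad u(0)=h(0)=0,\qquad\dot u(0)=\dot h(0).\tag{14}$$

## 3 Perturbed Hertz systems

Contacts in a network may close with zero velocity, and at very different rates. We first show that they do so like powers of time. The argument follows the strategy of Ballard [3] for rigid bodies with analytic data. A *Puiseux function* is a function of small $t\ge0$ that is a convergent power series in $t^{1/N}$ for some $N\in\mathbb N$.

**Lemma 1.** *For each $t_0$, the functions $t\mapsto h(t_0\pm t)$ are Puiseux functions.*

*Proof.* By translation and time reversal, it suffices to consider $h(t)$ for small $t\ge0$. Let

$$\mathcal Iy(t)=t^2\int_0^1(1-\theta)y(\theta t)\,d\theta,\qquad h^0=h(0)+t\dot h(0),\qquad h^{\nu+1}=h^0+\mathcal I\Phi(h^\nu).$$

The class of Puiseux functions is closed under $\mathcal I$ and under $y\mapsto y_+^{3/2}$. Hence it contains the Picard iterates $h^\nu$. As $\Phi$ is locally Lipschitz, $h-h^\nu=O(t^{2\nu+2})$.

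Call a function *flat* if it is $O(t^m)$ for every $m$, and let $I$ be the set of those $j$ for which $d_j$ is not flat. Fix $\nu$ so large that no $d_j$, $j\in I$, is $O(t^{2\nu})$. For $j\in I$, both $d_j$ and $\delta_j(h^\nu)$ then equal $c_jt^{p_j}(1+o(1))$ with $c_j\neq0$ and $p_j<2\nu$. Let $\Phi_+$ be obtained from $\Phi$ by keeping only the contacts $j\in I$ with $c_j>0$. Then $\Phi(h)-\Phi_+(h)$ is flat, so that

$$h^0+\mathcal I\Phi_+(h^\nu)-h^\nu=O(t^{2\nu+2}).$$

Choose $N$ such that $h^\nu$ is a power series in $\xi=t^{1/N}$ and all $Np_j$ are even integers. Consider $y=h^\nu+t^{2\nu}\zeta(\xi)$, where $\zeta$ is holomorphic in $|\xi|<\xi_0$, real for real $\xi$, and bounded by $1$. For the retained contacts, $\delta_j(y)=c_j\xi^{Np_j}(1+O(\xi))$. For small $\xi_0$, the function $\Phi_+(y)$ therefore extends holomorphically to the disc, with $\|\Phi_+(y)-\Phi_+(\tilde y)\|\le C\|y-\tilde y\|$ pointwise. The map

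$$\zeta\mapsto t^{-2\nu}\big(h^0+\mathcal I\Phi_+(y)-h^\nu\big)$$

thus has size and Lipschitz constant $O(\xi_0^{2N})$ in the maximum norm. Its fixed point yields a Puiseux solution $y$ of $\ddot y=\Phi_+(y)$ with the initial data of $h$.

By Gronwall's lemma, $y-h$ is flat. For $j\notin I$, the function $\delta_j(y)$ is a flat Puiseux function and hence vanishes. For $j\in I$ with $c_j<0$, it is non-positive. So $\Phi(y)=\Phi_+(y)$, and uniqueness gives $y=h$. $\square$

On a small one-sided neighborhood of $t_0$, each $d_j$ therefore either vanishes identically or satisfies

$$|d_j|\le C|t-t_0|^{p_j},\qquad(t-t_0)\,\dot d_j=\big(p_j+O(|t-t_0|^{1/N})\big)\,d_j\tag{15}$$

with some $p_j\ge0$.

We now perturb (12) by excess forces $D_j$ whose work is stored in an excess energy $e$.

**Theorem 1.** *For each $c\ge1$ there are $\alpha,C>0$ with the following property. Let $0<\omega\le1$ and $T'\le T$. On $[0,T']$, let $q$ be a $C^2$ function with values in $\mathcal R$, let $e\ge0$ be $C^1$, and let $D_1,\dots,D_n$ be continuous. Write $\delta_j=\delta_j(q)$ and $\Delta=e+\|q-h\|+\|\dot q-\dot h\|$. Assume that $\Delta\le c$, $\Delta(0)\le c\omega$, and*

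$$\Big\|\ddot q-\Phi(q)+\sum_jD_jb_j\Big\|\le c\omega,\qquad\dot e\le\sum_j\dot\delta_jD_j+c\omega,\tag{16}$$

$$|D_j|\le c\,e^{3/5},\qquad|\delta_jD_j|\le c\,e,\qquad\sum_j(\delta_jD_j)_+\le e+c\omega .\tag{17}$$

*Then $\Delta\le C\omega^\alpha$ on $[0,T']$.*

*Proof.* By compactness, $[0,T]$ splits into finitely many intervals $[t_-,t_+]$ on which the alternative (15) holds with $t_0=t_-$ or with $t_0=t_+$. It suffices to show that $\Delta(t_-)\le\mu$, with $\omega\le\mu\le1$, implies a bound $\Delta\le C\mu^\alpha$ on $[t_-,t_+]\cap[0,T']$.

Let $\bar e(t)=\max_{[t_-,t]}e$. By (16), (17) and Gronwall's lemma,

$$\|q-h\|+\|\dot q-\dot h\|\le C\mu+C(t-t_-)\,\bar e^{\,3/5}.\tag{18}$$

Put $m=\bar e+C_1\mu$. If $C_1$ is large enough, then (16)–(18) and the boundedness of $e$ give

$$\dot e\le\sum_j\dot d_jD_j+Cm,\qquad|d_jD_j|\le Cm,\qquad\sum_j(d_jD_j)_+\le m+C(t-t_-)m .\tag{19}$$

The Lipschitz function $\psi=m^{2/5}$ satisfies $\dot\psi\le\frac25m^{-3/5}(\dot e)_+$ almost everywhere. In particular,

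$$\dot\psi\le C,\qquad\psi(t_-)\le C\mu^{2/5}.\tag{20}$$

In view of (18), it remains to bound $\psi$ by a positive power of $\mu$. We shift time so that $t_0=0$.

First let $t_+=0$. Then (15) and (19) imply $\dot\psi\le C_2\psi/|t|$. For $0<\tau\le1$, we use this inequality where $t\le-\tau$ and (20) elsewhere. This yields $\psi\le C(\mu^{2/5}\tau^{-C_2}+\tau)$, and we choose $\tau^{1+C_2}=\mu^{2/5}$.

Now let $t_-=0$. Suppose that

$$\psi(t)\le C(\nu+t^p)\tag{21}$$

with some $0<\nu\le1$ and $p\ge1$. By (20), this is true for $\nu=\mu^{2/5}$ and $p=1$. Let $p'$ be the smallest of the exponents $p_j>p$. If there is none, the terms containing $p'$ are omitted below. From (15), (17) and (19) we get

$$\sum_{p_j\le p}\dot d_jD_j\le\big(p+Ct^{1/N}\big)\frac mt,\qquad\sum_{p_j>p}\dot d_jD_j\le Ct^{p'-1}m^{3/5}.$$

Consequently,

$$\dot\psi\le\Big(\frac{2p}{5t}+Ct^{1/N-1}\Big)\psi+Ct^{p'-1}.$$

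Let $\tau=\nu^{1/p}$. For $t\le\tau$ we have $\psi\le C\nu$ by (21). For $t\ge\tau$, Gronwall's lemma and $p'>2p/5$ give

$$\psi(t)\le C\tau^{-2p/5}\psi(\tau)+Ct^{p'}\le C\big(\nu^{3/5}+t^{p'}\big).$$

So (21) holds with $\nu^{3/5}$ and $p'$ in place of $\nu$ and $p$. After at most $n+1$ steps the power of $t$ has disappeared. $\square$

The coefficient of $e$ in the last condition of (17) is essential. With $\frac52$ in place of $1$, a single impact with a wrong constant $k$ would satisfy all hypotheses.

## 4 Time averages

Let $u$ be a solution for which $\omega$ in (13) is sufficiently small. Constants depend only on the data of Sect. 2, on $h$ and on $T$. They are independent of $\epsilon$, $\kappa$ and $u$. We split $u=r+w$ with $r=\Pi u$. From (1), (7) and Gronwall's lemma we obtain, for all times,

$$\|r\|^2+\|\dot r\|^2+\|\dot w\|^2+\frac1\epsilon\|w\|_1^2+\sum_j\int_\Gamma\lambda_j\phi_j\le C .\tag{22}$$

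Let $\sigma=\epsilon^{1/4}$. For $0\le t\le T-\sigma$, we write $\langle\cdot\rangle$ for the mean over the window $t\le s\le t+\sigma$. By (6) and (22),

$$\Big\langle-(\dot u,\dot v)+\frac1\epsilon a(w,v)+\sum_j\int_\Gamma\lambda_j[v]_j\Big\rangle=O(\sigma)\qquad\text{if }v\in\mathcal X,\ \sup_s\|v\|\le C\epsilon^{1/2}.\tag{23}$$

We shall apply Theorem 1 to

$$q=\langle r\rangle,\qquad F_j=\Big\langle\int_\Gamma\lambda_j\Big\rangle,\qquad D_j=F_j-k_j(\delta_j)_+^{3/2},\qquad e=\mathcal H_0-\mathcal H(q,\dot q)+C_0\omega .$$

Here $\delta_j=\delta_j(q(t))$, and $C_0$ is fixed in Lemma 3. We abbreviate $U_j=U_j(\delta_j)$. These quantities depend on $t$ but not on the time $s$ within the window.

We need two smooth cut-off functions with values in $[0,1]$. The first one, $\chi_0$, equals $1$ for $|x|\le\frac12$ and is supported in $|x|<1$. The second one varies on a logarithmic scale:

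$$\chi=1\ \text{ for }|x|\le\sigma^2,\qquad\chi=0\ \text{ for }|x|\ge\sigma,\qquad|x||\nabla\chi|\le\eta:=2/|\log\sigma| .$$

The local kinetic, elastic and penalty energies, and a moment of the pressure, are

$$K_j=\frac12\Big\langle\int_B\chi\,\rho_j\dot w\cdot\dot w\Big\rangle,\qquad V_j=\frac1{2\epsilon}\Big\langle\int_B\chi\,A_j\nabla w:\nabla w\Big\rangle,$$

$$P_j=\frac12\Big\langle\int_\Gamma\chi\,\lambda_j\phi_j\Big\rangle,\qquad M_j=\frac1{\epsilon^2}\Big\langle\int_\Gamma\chi\,\lambda_jg_j\Big\rangle .$$

All four are non-negative. We drop the index $j$ when only one contact is involved.

**Lemma 2.** *For each contact and $0<L\le\frac12\epsilon^{-1/2}$ we have*

$$\Big\langle\int_{|z|\le L\epsilon}\lambda\Big\rangle\le C(LV)^{1/2}+C\sigma,\qquad\Big\langle\int_\Gamma\lambda\,\big(1+|z/\epsilon|^2\big)\Big\rangle\le C .\tag{24}$$

*Moreover, (16) holds, and for $s$ in the window*

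$$\|r(s)-q(t)\|+\|\dot r(s)-\dot q(t)\|\le C\sigma .\tag{25}$$

*Proof.* The function $v=\chi_0(x/(2L\epsilon))\,\mathbf n/|\mathbf n|^2$ is supported where $\chi=1$. It satisfies $\|v\|\le C\epsilon^{3/4}$, $\|v\|_1^2\le CL\epsilon$ and $[v]\ge0$, with $[v]=1$ for $|z|\le L\epsilon$. Hence (23) and the Cauchy–Schwarz inequality give the first estimate.

Inserting $v=w$ into (23) yields $\sum_j\langle\int_\Gamma\lambda_j[w]_j\rangle\le C$. By (2), (3) and $\lambda\phi\ge0$, there is $c_0>0$ with

$$\lambda[w]=\lambda\big(\phi+\epsilon^{-2}g+\gamma-[r]\big)\ge\lambda\big(c_0|z/\epsilon|^2-C\big).$$

The second estimate now follows from the first one with a large fixed $L$.

For $v\in\mathcal R$, equation (6) reads $(\ddot r,v)=(f,v)-\sum_j\int_\Gamma\lambda_j[v]_j$. Thus $\langle\|\ddot r\|\rangle\le C$, which implies (25). Since $[v]_j=(b_j,v)+O(|z|\,\|v\|)$, we also obtain

$$\ddot q=\Pi f-\sum_jF_jb_j+O(\epsilon).$$

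Differentiating $\mathcal H(q,\dot q)$ then gives $\dot e=\sum_j\dot\delta_jD_j+O(\epsilon)$. $\square$

We compare $w$ with the truncated Hertz fields

$$w_j^*(x)=\chi_0(x/\sigma^2)\,W_j^{\delta_j}(x/\epsilon),\qquad\tilde w=w-\sum_jw_j^* .$$

They are supported where $\chi=1$. From (10), (11) and Poincaré's inequality we get

$$\big\|\nabla\big(w^*(\epsilon\,\cdot)-W^\delta\big)\big\|_{L^2(\mathbb R^3_+)}\le C\sigma,\qquad\frac1{2\epsilon}a(w^*,w^*)=U+O(\sigma),\qquad\|w^*\|\le C\epsilon .\tag{26}$$

**Lemma 3.** *For each contact,*

$$2U-C\omega\le\frac1\epsilon\langle a(w,w^*)\rangle\le V+U+C\omega .\tag{27}$$

*If $C_0$ is large enough, then $\omega\le e\le C$ and*

$$\sum_j(K_j+V_j-U_j+P_j)\le e,\tag{28}$$

$$\|\dot w\|^2+\frac1\epsilon\|\tilde w\|_1^2+\sum_j\int_\Gamma\lambda_j\phi_j\le Ce\qquad\text{for all }s\text{ in the window}.\tag{29}$$

*Proof.* Fix $s$ and put $W(y)=\chi_0(\epsilon y/R)\,w(s,\epsilon y)$. By (22), $\nabla W$ is bounded in $L^2(\mathbb R^3_+)$. Hence the trace of $W$ is bounded in $L^4(\mathbb R^2)$. On the bounded support of $\Lambda^\delta$, the relations (2), (3) and (25) give

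$$W(y)\cdot\mathbf n(0)\le Q(y)-\delta+\phi_+(s,\epsilon y)+C\sigma+C\epsilon|W(y)| .$$

By (4) or (5) and by (22), the $L^2$ norm of $\phi_+(s,\epsilon\,\cdot)$ is at most $C\kappa^{-1/2}$. Using (26), (8), (9) and (11), we conclude that

$$\frac1\epsilon a(w,w^*)=a^0(W^\delta,W)+O(\sigma)\ge\int_{\mathbb R^2}\Lambda^\delta(\delta-Q)-C\omega=2U-C\omega .\tag{30}$$

This proves the lower bound in (27). The upper bound follows from Young's inequality and (26).

Now let

$$S(s)=\frac12\|\dot w\|^2+\frac1{2\epsilon}a(w,w)+\frac12\sum_j\int_\Gamma\lambda_j\phi_j-\sum_jU_j .$$

By (7), (13), (22) and (25), we have $S\le\mathcal H_0-\mathcal H(q,\dot q)+C\omega$. Expanding $a(\tilde w,\tilde w)$ and using (26) and (30), we find

$$\frac12\|\dot w\|^2+\frac1{2\epsilon}a(\tilde w,\tilde w)+\frac12\sum_j\int_\Gamma\lambda_j\phi_j\le S+C\omega .$$

For large $C_0$ the right hand side is at most $e-\omega$. This gives $e\ge\omega$, and $e\le C$ is clear from (22). It also gives (28), whose left hand side is at most $\langle S\rangle$. Finally, (29) follows from (1), because $\|\Pi\tilde w\|\le\sum_j\|w_j^*\|\le C\epsilon$. $\square$

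## 5 Virial identities

It remains to verify (17). Put $\vartheta=\eta e+\omega$. Since $w=\tilde w$ wherever $\nabla\chi\ne0$, estimate (29) and Hardy's inequality $\||x|^{-1}v\|_{L^2(B)}\le C\|v\|_1$ imply

$$\int_B|x||\nabla\chi|\Big(|\dot w|^2+\frac{|\nabla w|^2}\epsilon+\frac{|w|^2}{\epsilon|x|^2}\Big)+\int_\Gamma|z||\nabla\chi|\,\lambda\phi\le C\eta e .\tag{31}$$

**Lemma 4.** *For each contact,*

$$2K=2V+2P+M-\delta F+O(\vartheta),\tag{32}$$

$$V-U+2P\le2K+C\vartheta .\tag{33}$$

*Proof.* Insert $v=\chi w$ into (23). As $(\dot r,\chi\dot w)=O(\sigma^{3/2})$, the inertial term is $-2K+O(\sigma)$. By (31), the elastic term is $2V+O(\eta e)$. On the support of $\chi$ we have $[w]=\phi+\epsilon^{-2}g-\delta+O(\sigma)$, and (24) gives $\langle\int_\Gamma(1-\chi)\lambda\rangle\le C\epsilon$. So the contact term is $2P+M-\delta F+O(\sigma)$. This proves (32).

Next, we have $\chi_0(z/\sigma^2)\le\chi(z)$, and both functions equal $1$ where $Q(z/\epsilon)<\delta$. Therefore (9), (10) and (2) yield

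$$[w^*]\le\chi\,\big(Q(z/\epsilon)-\delta\big)+C\sigma\le\chi\,\big(\epsilon^{-2}g-\delta\big)+C\sigma\big(1+|z/\epsilon|^2\big).$$

We insert $v=w^*$, which is constant in $s$, into (23). With (24) and (27) we get

$$M-\delta F\ge\Big\langle\int_\Gamma\lambda[w^*]\Big\rangle-C\sigma\ge-V-U-C\omega .$$

Together with (32), this is (33). $\square$

The second identity expresses the scale invariance of Hertz's problem. It is the only place where we use the tangential regularity required after (5).

**Lemma 5.** *For each contact,*

$$V+2P=3K+2M+O(\vartheta).\tag{34}$$

*Proof.* Let $Y_\tau$ be the flow of the field $X(x)=\chi(x)x$. It preserves $B$ and $\Gamma$. The multiplier $X\cdot\nabla w$ need not belong to $\mathcal X$, so we use the symmetric difference quotient

$$\partial^\tau w=\frac{w\circ Y_\tau-w\circ Y_{-\tau}}{2\tau}$$

and the test function

$$v=\partial^\tau w+\hat w,\qquad\hat w=\big(w\cdot(X\cdot\nabla\mathbf n)\big)\,\frac{\mathbf n}{|\mathbf n|^2}.$$

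The term $\hat w$ compensates for the variation of the normals. We have $v\in\mathcal X$ and $\|v\|\le C\|w\|_1$ uniformly for $0<\tau\le1$. Thus (23) applies, and we let $\tau\to0$ with $\epsilon$ and $\kappa$ fixed. The limits below are computed for fixed $s$. They commute with $\langle\cdot\rangle$ by dominated convergence.

By Hardy's inequality, $\|\hat w\|_1\le C\sigma\|w\|_1$. Also $\|\partial_s\hat w\|\le C\sigma$. So $\hat w$ contributes only $O(\sigma)$ to the elastic and inertial terms.

*Elastic term.* Define $A_\tau$ by

$$A_\tau G:G'=\det DY_\tau\;(A\circ Y_\tau)\big(G\,(DY_\tau)^{-1}\big):\big(G'(DY_\tau)^{-1}\big).$$

A change of variables in the part containing $w\circ Y_{-\tau}$, and the symmetry of $A$, give

$$a(w,\partial^\tau w)=\int_B\frac{A-A_\tau}{2\tau}\nabla(w\circ Y_\tau):\nabla w .$$

As $\tau\to0$, this tends to

$$\int_BA\nabla w:(\nabla w\,DX)-\tfrac12\big(A\operatorname{div}X+X\cdot\nabla A\big)\nabla w:\nabla w .$$

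We have $DX=\chi I+x\otimes\nabla\chi$ and $|X|\le\sigma$. By (22) and (31), the elastic term therefore contributes $(1-\frac32)\,2V+O(\vartheta)=-V+O(\vartheta)$.

*Inertial term.* The same change of variables shows that

$$-(\dot u,\partial^\tau\dot w)\to\frac12\int_B\big(\rho\operatorname{div}X+X\cdot\nabla\rho\big)\dot w\cdot\dot w+\int_B\big(\rho\dot r\operatorname{div}X+X\cdot\nabla(\rho\dot r)\big)\cdot\dot w .$$

The last integral is $O(\sigma^{3/2})$. So the inertial term contributes $3K+O(\vartheta)$.

*Contact term.* By the choice of $\hat w$, the difference $[v]-\partial^\tau[w]$ tends to zero in $L^2(\Gamma)$. We write $[w]=\phi+(\epsilon^{-2}g+\gamma-[r])$. By (2), $z\cdot\nabla g=2g+O(|z|^3)$. In view of (24), the expression in parentheses contributes

$$\Big\langle\int_\Gamma\lambda\,X\cdot\nabla\big(\epsilon^{-2}g-[r]\big)\Big\rangle=2M+O(\sigma).$$

We are left with $\int_\Gamma\lambda\,\partial^\tau\phi$. If $\kappa=\infty$, then this tends to $\int_\Gamma\lambda X\cdot\nabla\phi$. The limit vanishes, because $\nabla\phi=0$ almost everywhere on $\{\phi=0\}$. In this case also $P=0$.

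If $\kappa<\infty$, then Taylor's formula for $\frac12\lambda\phi=\frac12\kappa\epsilon^{-2}\phi_+^2$ gives

$$\Big|\int_\Gamma\Big(\lambda\,\partial^\tau\phi-\partial^\tau\big(\tfrac12\lambda\phi\big)\Big)\Big|\le\frac{\kappa}{4\epsilon^2\tau}\sum_\pm\|\phi\circ Y_{\pm\tau}-\phi\|_{L^2(\Gamma)}^2 .$$

Formula (3) extends $\phi$ to a function in $H^1(B)$. The differences $\phi\circ Y_{\pm\tau}-\phi$ are $O(\tau)$ in $L^2(B)$ and $o(1)$ in $H^1(B)$. By the trace inequality $\|\cdot\|_{L^2(\Gamma)}^2\le C\|\cdot\|_{L^2(B)}\|\cdot\|_{H^1(B)}$, the right hand side tends to zero. Hence

$$\int_\Gamma\lambda\,\partial^\tau\phi\to-\frac12\int_\Gamma(2\chi+z\cdot\nabla\chi)\,\lambda\phi .$$

In both cases the contribution is $-2P+O(\vartheta)$. Adding all terms gives $-V+3K+2M-2P=O(\vartheta)$. $\square$

**Lemma 6.** *The conditions (17) are satisfied.*

*Proof.* Put $V'=V-U$ and $e_j=K_j+V_j'+P_j$. By (27), we have $V'\ge-C\omega$. Together with (28), this shows that $K+|V'|+P\le Ce$ and $\sum_j(e_j)_+\le e+C\omega$.

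We eliminate $M$ from (32) and (34) and use $k\delta_+^{5/2}=\frac52U$. The result is

$$\delta D=\tfrac52V'+3P-\tfrac72K+O(\vartheta).\tag{35}$$

In particular, $|\delta D|\le Ce$. Rearranging (35) and using (33), we obtain

$$\delta_jD_j=\tfrac12e_j+2\big(V_j'+2P_j-2K_j\big)-\tfrac32P_j+O(\vartheta)\le\tfrac12e_j+C\vartheta .$$

It follows that

$$\sum_j(\delta_jD_j)_+\le\big(\tfrac12+C\eta\big)e+C\omega .$$

As $\eta\to0$ for $\epsilon\to0$, this gives the third condition.

It remains to show $|D|\le Ce^{3/5}$. For $|\delta|\ge e^{2/5}$, this follows from $|\delta D|\le Ce$. Let $|\delta|<e^{2/5}$. Then $V\le Ce$, and (32) gives $M\le Ce+e^{2/5}F$. Splitting $\Gamma$ at $|z|=L\epsilon$ and using (2) and (24), we get

$$F\le C(Le)^{1/2}+CL^{-2}\big(e+e^{2/5}F\big)+C\omega .$$

We choose $L=C_3e^{1/5}$ with $C_3$ so large that the term containing $F$ can be absorbed on the left. This $L$ is admissible for small $\epsilon$. Since $\omega\le e\le C$, we obtain $0\le F\le Ce^{3/5}$. The same bound holds for $k\delta_+^{3/2}$. $\square$

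We can now prove the main result.

**Theorem 2.** *Under the assumptions of Sect. 2, let $h$ be any solution of the Hertz system (12) and let $T>0$. There are $\alpha,\omega_0,C>0$, independent of $\epsilon$ and of $\kappa\in(0,\infty]$, with the following property. Every solution $u$ in the sense of Sect. 2 with $\omega=\epsilon^{1/4}+\kappa^{-1/2}+\beta\le\omega_0$ satisfies*

$$\|u(t)-h(t)\|_1+\|\dot u(t)-\dot h(t)\|\le C\omega^\alpha\qquad\forall t\in[0,T].\tag{36}$$

*At each contact, the deformation $w=u-\Pi u$ and the averaged force are close to those of Hertz:*

$$\epsilon^{-1/2}\big\|\nabla\big(w(t)-W_j^{d_j(t)}(\cdot/\epsilon)\big)\big\|_{L^2(B)}\le C\omega^\alpha\qquad\forall t\in[0,T],\tag{37}$$

$$\Big|\epsilon^{-1/4}\int_t^{t+\epsilon^{1/4}}\!\!\int_\Gamma\lambda_j\,dz\,ds-k_j\,d_j(t)_+^{3/2}\Big|\le C\omega^\alpha\qquad\forall t\in[0,T-\epsilon^{1/4}].\tag{38}$$

*Proof.* By (22), (25) and (13), we have $\Delta\le C$ and $\Delta(0)\le C\omega$. Lemmas 2 and 6 provide (16) and (17). Theorem 1 therefore gives

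$$e+\|q-h\|+\|\dot q-\dot h\|\le C\omega^\alpha\qquad\text{on }[0,T-\sigma].$$

Every time in $[0,T]$ lies in some window. After decreasing $\alpha$, estimate (36) follows from (22), (25) and (29), and (38) follows from $|D_j|\le Ce^{3/5}$.

For (37) we use (26), (29) and the local Lipschitz continuity of $\delta\mapsto\nabla W^\delta\in L^2$. To see the latter, note that (8) extends to $W=W^\delta-W^d$ by (10). Then (9) and (11) give

$$a^0(W^\delta-W^d,W^\delta-W^d)\le k\,(\delta-d)\big(\delta_+^{3/2}-d_+^{3/2}\big),$$

and Korn's inequality in the half-space applies. $\square$

**Corollary 1.** *Assume (14) and fix $\epsilon$ with $\epsilon^{1/4}<\omega_0$. Solutions of the penalized problem have weak-$*$ accumulation points in $\mathcal X$ as $\kappa\to\infty$. Each of them satisfies (36) with $\omega=\epsilon^{1/4}$ for almost all $t$.*

*Proof.* Use (22), Theorem 2 and the weak-$*$ lower semicontinuity of the norms. $\square$

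No regularity of the accumulation points is needed here, and we do not claim that they satisfy the complementarity condition in (5). The exponent $\alpha$ produced by the proof is small and depends on $h$. We make no claim of sharpness.

## 6 Hertz impact problem

Consider a single contact between two free bodies, or between a free body and a rigid foundation. Let $f=0$ and $\gamma_1=0$, and assume (14) with $\dot h(0)=r^-$ and $(b,r^-)=1$. The physical speed of approach is then $v=\epsilon^{5/2}$. With the reduced mass $m=\|b\|^{-2}$, system (12) gives Hertz's equation

$$m\ddot d=-kd_+^{3/2},\qquad d(0)=0,\quad\dot d(0)=1 .$$

The overlap returns to zero at

$$t_c=2\Big(\frac{5m}{4k}\Big)^{2/5}\int_0^1\frac{dx}{\sqrt{1-x^{5/2}}}\approx2.94\Big(\frac{5m}{4k}\Big)^{2/5},$$

which is the physical time $t_cv^{-1/5}$. From then on, $\dot h$ equals the reflected velocity $r^+=r^--2mb$.

**Corollary 2.** *Fix $T>t_c$. For small $v$ and large $\kappa\le\infty$, every solution satisfies*

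$$\|\dot u(T)-r^+\|+\frac1\epsilon a(u(T),u(T))\le C\big(v^{1/10}+\kappa^{-1/2}\big)^\alpha .$$

*Proof.* The first term is bounded by (36). The second one is then bounded by (7), because $\|r^+\|=\|r^-\|$. $\square$

Thus the fraction of energy left in vibrations tends to zero, and the coefficient of restitution tends to one, both at an algebraic rate. No symmetry is assumed, so eccentric impacts with transfer of energy into rotation are included.

## 7 Newton's cradle and a cylinder on two rods

For $n+1$ equal homogeneous balls of mass $m$ in a row, with axial displacements $x_i$, system (12) is the granular chain [18]

$$m\ddot x_i=k(x_{i-1}-x_i)_+^{3/2}-k(x_i-x_{i+1})_+^{3/2},$$

where terms without a neighbor are omitted. Suppose that the balls touch and that only the first one moves initially, towards the others. Then all contacts close at $t=0$. The exponents in (15) obey $p_{j+1}=\frac32p_j+2$, so they are $1,\frac72,\frac{29}4,\dots$. This is the situation for which the induction in Theorem 1 is needed. By Theorem 2, the chain describes slow collisions of undamped three-dimensional balls for every fixed $n$. Conservation of energy and momentum alone does not determine the outcome when $n\ge2$.

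Finally, we take the geometry of [14, Sect. 7]. A homogeneous cylinder of radius $1$, length $1$ and mass $m$ lies across two rigid rods of radius $\frac14$, placed at distance $\frac14$ on either side of its center. We remove the Dirichlet condition and let the cylinder strike the rods. At both contacts, $Q(z)=2z_1^2+\frac12z_2^2$. The transverse moment of inertia is $m/3$, so that

$$(b_1,b_1)=(b_2,b_2)=\frac{19}{16m},\qquad(b_1,b_2)=\frac{13}{16m}.$$

For $f=0$ the overlaps solve

$$\ddot d_1=-\frac k{16m}\big(19(d_1)_+^{3/2}+13(d_2)_+^{3/2}\big),\qquad\ddot d_2=-\frac k{16m}\big(13(d_1)_+^{3/2}+19(d_2)_+^{3/2}\big).$$

The limit is the same for the radial normals used in [14], for the normals of the rods, and for constant normals. It provides a reference solution for slow dynamic contact with two interacting contact zones.

Three questions are left open: the plane problem, which has a different scaling; the optimal value of $\alpha$; and whether Theorem 2 holds for all finite energy solutions of (5) without additional regularity.

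## References

1. Argatov, I.I.: Solution of the plane Hertz problem. J. Appl. Mech. Tech. Phys. 42, 1064–1072 (2001)
2. Argatov, I.I., Nazarov, S.A.: Asymptotic solution to the Signorini problem with small parts of the free boundary. Siberian Math. J. 35, 231–249 (1994)
3. Ballard, P.: The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch. Ration. Mech. Anal. 154, 199–274 (2000)
4. Bornemann, F.: Homogenization in Time of Singularly Perturbed Mechanical Systems. Lecture Notes in Mathematics 1687, Springer, Berlin 1998
5. Češík, A., Gravina, G., Kampschulte, M.: Inertial evolution of non-linear viscoelastic solids in the face of (self-)collision. arXiv:2212.00705
6. Chong, C., Porter, M.A., Kevrekidis, P.G., Daraio, C.: Nonlinear coherent structures in granular crystals. J. Phys.: Condens. Matter 29, 413003 (2017)
7. Eck, C., Jarušek, J., Krbec, M.: Unilateral Contact Problems. Chapman & Hall/CRC, Boca Raton 2005
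8. Fletcher, D.C.: Conservation laws in linear elastodynamics. Arch. Ration. Mech. Anal. 60, 329–353 (1976)
9. Hayakawa, H., Kuninaka, H.: Theory of the inelastic impact of elastic materials. arXiv:cond-mat/0312005
10. Hertz, H.: Über die Berührung fester elastischer Körper. J. Reine Angew. Math. 92, 156–171 (1882)
11. Hunter, S.C.: Energy absorbed by elastic waves during impact. J. Mech. Phys. Solids 5, 162–171 (1957)
12. Johnson, K.L.: Contact Mechanics. Cambridge University Press, Cambridge 1985
13. Kikuchi, N., Oden, J.T.: Contact Problems in Elasticity. SIAM, Philadelphia 1988
14. Kornhuber, R., Krause, R.: Adaptive multigrid methods for Signorini's problem in linear elasticity. Comput. Visual. Sci. 4, 9–20 (2001)
15. Lebeau, G., Schatzman, M.: A wave problem in a half-space with a unilateral constraint at the boundary. J. Differential Equations 53, 309–361 (1984)
16. Martins, J.A.C., Oden, J.T.: Existence and uniqueness results for dynamic contact problems with nonlinear normal and friction interface laws. Nonlinear Anal. 11, 407–428 (1987)
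17. Morawetz, C.S.: The decay of solutions of the exterior initial-boundary value problem for the wave equation. Comm. Pure Appl. Math. 14, 561–568 (1961)
18. Nesterenko, V.F.: Dynamics of Heterogeneous Materials. Springer, New York 2001
19. Rayleigh, Lord: On the production of vibrations by forces of relatively long duration, with application to the theory of collisions. Phil. Mag. (6) 11, 283–291 (1906)
20. Stewart, D.E.: Rigid-body dynamics with friction and impact. SIAM Review 42, 3–39 (2000)
21. Willis, J.R.: Hertzian contact of anisotropic bodies. J. Mech. Phys. Solids 14, 163–176 (1966)
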